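# Minimal Randomization in the Generalized Colonel Blotto Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—Network operators, security agencies and political campaigns must all divide a fixed budget among contested targets. The Colonel Blotto game is the standard model of this problem, but its optimal lotteries are hard to implement. The generalized Colonel Blotto game replaces the win-or-lose rule by an arctangent of steepness $k$, with the aim of making the solution deterministic. This paper asks how many allocations a strategy really needs in order to guarantee the value up to $\varepsilon$. First, a uniform lottery over $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ allocations is shown to suffice in every such game, whatever the steepness, budgets, valuations and number of battlefields. Second, for any fixed budgets and valuations in which no battlefield is worth more than a small absolute constant times the cube of the budget ratio, the least number of allocations is shown to be $\Theta(k\log(1+1/(k\varepsilon)))$. This holds for large $k$ and $e^{-ck}\le\varepsilon\le c$, with constants depending on the budgets and valuations. Hence the first bound is optimal up to its logarithms. Under the same assumptions, every exact equilibrium strategy needs at least of order $k^2$ allocations.

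## I. Introduction

Competitive resource allocation problems appear in communications, infrastructure security and elections. In the *Colonel Blotto game* (CBG), two players spread their budgets over $n$ battlefields, and each battlefield goes to the player who puts more on it. Equilibria are known for equal valuations [2] and for sufficiently balanced games [3], [4]. Approximate equilibria can be computed efficiently for arbitrary budgets and common valuations [5].

These equilibria are generally mixed, which is an obstacle in practice. For this reason Ferdowsi, Sanjab, Saad and Başar [1] introduced the *generalized Colonel Blotto game* (GCBG), whose payoffs are smooth. They sought deterministic solutions that remain simple for many heterogeneous battlefields. The profile they propose is not an equilibrium (see Section II), so the question becomes how close to deterministic a good strategy can be.

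Several works bound or restrict the number of allocations in a strategy. The work in [6] optimizes over strategies with a constant number of allocations, and [9] bounds the support when the payoff is a polynomial. Random sampling, in the tradition of [7], gives $O(\varepsilon^{-2})$ allocations independently of $n$; see [8, Lemma 3.1] for the discrete game. Rounding to quantiles, as in [5], followed by Carathéodory's theorem gives $O(n/\varepsilon)$. Lower bounds on support size are known in related one-dimensional problems, including the logistic contest for a single prize [10] and the amplitude-constrained Gaussian channel [11], [12].

However, these results do not say whether a rate close to $1/\varepsilon$ is possible with many battlefields. Nor do they say how much smoothing helps when the budget must be met on every draw.

The main contribution of this paper is to answer these two questions:

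- Every mixed strategy can be replaced by a uniform lottery over $N$ feasible allocations, with all $n$ marginal distribution functions changed by $O(\log^2N/N)$. The constant is absolute. Thus $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ allocations suffice in every GCBG, and the same reduction applies to the CBG.
- Fix budgets with ratio $q\le1$ and normalized valuations at most $c_0q^3$, where $c_0$ is a small absolute constant. For large $k$ and $e^{-ck}\le\varepsilon\le c$, each player needs $\Theta(k\log(1+1/(k\varepsilon)))$ allocations. Smoothing therefore saves at most a constant factor when $\varepsilon\ge1/k$, and makes the cost of further accuracy logarithmic.
- In the same games, exact equilibrium strategies need $\Omega(k^2)$ allocations.

Finally, an explicit example illustrates the two regimes.

## II. Game Model

### A. Generalized Colonel Blotto Game

Players $a$ and $b$ have budgets $R^a\ge R^b>0$. The battlefields have valuations $v_i>0$ with $\sum_iv_i=1$. We write $q=R^b/R^a$ and $\bar v=\max_iv_i$. An *allocation* of player $j$ is a point of
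$$\mathcal Q^j=\Big\{x\in[0,\infty)^n:\ \sum_ix_i\le R^j\Big\}.$$
Against an allocation $y$ of the opponent $-j$, it earns
$$\sum_{i=1}^nv_iF\big(k(x_i-y_i)\big),\qquad F(t)=\frac12+\frac{\arctan t}{\pi}.$$
The payoff of the CBG is the pointwise limit as $k\to\infty$. The GCBG is continuous and constant-sum. It therefore has optimal mixed strategies and values $V^a,V^b$ with $V^a+V^b=1$.

### B. Size of a Strategy

**Definition 1.** A mixed strategy of player $j$ is *$\varepsilon$-optimal* if it earns at least $V^j-\varepsilon$ against every allocation of the opponent. The least support size of such a strategy is $N^j(k,\varepsilon)$, possibly infinite when $\varepsilon=0$.

In [1, Theorem 4] it is asserted that, for $R^a>R^b$ and large $k$, there are pure equilibria $x=y+z^*$. Here every $z_i^*$ is positive and the numbers $v_iF'(kz_i^*)$ are all equal. At such a profile, the payoff of $b$ has equal partial derivatives and is locally strictly convex in $y$. Moving a small amount between two battlefields therefore strictly improves it. The derivation in [1] treats only the min–max problem, and we use none of its conclusions.

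We write $P(t)=F'(t)=1/(\pi(1+t^2))$ and $(F*\mu)(x)=\int F(x-y)\,d\mu(y)$. The imaginary unit is $\mathrm i$. Constants $C,c>0$ may change from line to line and are absolute unless stated otherwise.

## III. Small Strategies for Any Number of Battlefields

Fix an integer $N\ge2$ and put $\Lambda=\log_2(2N)$. A list $b_1,\dots,b_N\ge0$ has *deficit at most $d$* for a random variable $Z\ge0$ if
$$\#\{r:b_r>t\}\ge N\Pr(Z>t)-d\qquad\text{for all }t\ge0.$$

We start with three variables. The following rounding argument is known from bin packing and from the discrepancy of three permutations [13]–[15].

**Lemma 1.** *Let $(Z_1,Z_2,Z_3)$ take finitely many values. There is a list $z^1,\dots,z^N$ of these values, with repetitions allowed, such that for all $l$ and $t$,*
$$\big|\#\{r:z_l^r>t\}-N\Pr(Z_l>t)\big|\le7\Lambda.$$

*Proof.* Give each value a weight equal to $N$ times its probability. The fractional parts of the weights sum to an integer $m\le N$. Suppose $m\ge1$.

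For each coordinate, sort the values with nonintegral weight by that coordinate. Cut them into consecutive blocks, closing a block once its fractional parts sum to at least $6$. Each order has at most $\lceil m/6\rceil$ blocks, each with sum less than $7$.

Replace the vector of fractional parts by a vertex of the polytope of nonnegative vectors with the same block sums. The three orders have the same total, so this vertex has at most $3\lceil m/6\rceil-2$ nonzero entries. The new sum of fractional parts is an integer smaller than that number, hence smaller than $m/2$.

A tail in any of the orders splits at most one block, so its weight changes by less than $7$. After at most $\Lambda$ rounds the weights are integers with sum $N$. ∎

**Lemma 2.** *Let $d\ge0$, and let two nonnegative lists of length $N$ satisfy $\#\{r:s_r>t\}\le\#\{r:b_r>t\}+d$ for all $t\ge0$. After replacing at most $d$ of the $s_r$ by zero and reordering, we have $s_r\le b_r$ for all $r$.*

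*Proof.* Replace the $\lfloor d\rfloor$ largest $s_r$ by zero, or all of them if $d\ge N$. The hypothesis now holds with $d=0$. Match the lists in sorted order. ∎

Next, we divide the budget along a binary tree. Each division involves only three variables, namely two partial sums and their total.

**Proposition 1.** *Let $Z_1,\dots,Z_m\ge0$ take finitely many values and satisfy $\sum_iZ_i\le R$. There is a nonnegative $N\times m$ matrix with row sums at most $R$ whose $i$-th column has deficit at most $14\Lambda\lceil\log_2m\rceil$ for $Z_i$.*

*Proof.* Take a binary tree of depth $\lceil\log_2m\rceil$ with leaves $1,\dots,m$. Identify a node with its set $J$ of leaves, and put $Z_J=\sum_{i\in J}Z_i$. Give the root the list $(R,\dots,R)$, which has deficit $0$.

Suppose that $J$ has children $J',J''$ and a list $(b_r)$ with deficit at most $d$ for $Z_J$. Apply Lemma 1 to $(Z_{J'},Z_{J''},Z_J)$. The third coordinates of the resulting triples satisfy the hypothesis of Lemma 2 with $d+7\Lambda$. We may thus replace at most $d+7\Lambda$ triples by zero and reorder, so that the first two coordinates of the $r$-th triple sum to at most $b_r$.

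These two coordinates give lists for $J'$ and $J''$ with deficit at most $d+14\Lambda$. The lists at the leaves are the required columns. ∎

To remove the dependence on $n$, we merge all but polynomially many battlefields into one leaf. A random deletion gives that leaf enough spare budget for a rounding of Shapley–Folkman type [16].

**Theorem 1.** *Let $X$ be any random vector in $\mathcal Q^j$ and let $N\ge2$. There are $x^1,\dots,x^N\in\mathcal Q^j$ such that*
$$\max_i\ \sup_t\Big|\frac{\#\{r:x_i^r>t\}}N-\Pr(X_i>t)\Big|\le\frac{60\log_2^2(2N)}N.$$

*Proof.* *Step 1: quantiles.* For $1\le r\le N$ let $t_{ir}=\inf\{t\ge0:\Pr(X_i>t)<r/N\}$. These numbers are nonincreasing in $r$, and
$$N\Pr(X_i>t)-1\le\#\{r:t_{ir}>t\}\le N\Pr(X_i>t)\qquad(t\ge0).\tag{1}$$
Round $X_i$ down to the set $\{0,t_{i1},\dots,t_{iN}\}$ and call the result $Y_i$. Since $\Pr(X_i\ge t_{ir})\ge r/N$, (1) shows that each tail probability falls by at most $1/N$.

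*Step 2: creating spare budget.* Rank the coordinates of $Y$ as $Y_{(1)}\ge Y_{(2)}\ge\cdots$, breaking ties by index and padding with zeros. Put $K=N^2(N+1)$. Call $i$ *heavy* if its rank is at most $K$ with probability greater than $1/N$, and *light* otherwise. Fewer than $KN$ battlefields are heavy.

Draw $\xi$ uniformly from $\{1,\dots,N\}$, independently of $Y$. Set to zero every coordinate whose rank is congruent to $\xi$ modulo $N$, and every light coordinate of rank at most $K$. Call the result $Z$. Each tail probability falls by at most a further $2/N$.

The first kind of deletion releases the amount
$$T=\sum_{l\ge0}Y_{(\xi+lN)}\ge\sum_{l\ge1}Y_{(lN)}\ge\max\Big\{\frac1N\sum_{l\ge N}Y_{(l)},\ \frac KNY_{(K)}\Big\}.$$
Put $Z_0=T+\sum_{i\text{ light}}Z_i$. Then $Z_0+\sum_{i\text{ heavy}}Z_i\le R^j$. The surviving light coordinates have rank above $K$, so
$$\sum_{i\text{ light}}Z_i\le\frac{N}{N+1}Z_0,\qquad\max_{i\text{ light}}Z_i\le\frac{Z_0}{N(N+1)}.\tag{2}$$

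Apply Proposition 1 to $Z_0$ and the heavy coordinates. There are at most $KN\le2N^4$ variables, so all deficits are at most $56\Lambda^2$. Let $(b_r)$ be the column for $Z_0$.

*Step 3: the light battlefields.* Using auxiliary randomness to break ties, partition the probability space into events $E_1,\dots,E_N$ of probability $1/N$, in increasing order of $Z_0$. Let $s_r$ be the essential maximum of $Z_0$ on $E_r$. Then
$$\#\{r:s_r>t\}\le N\Pr(Z_0>t)+1.\tag{3}$$
For light $i$, form events $B_{i1},\dots,B_{iN}$ in the same way from $Z_i$. Let $a_{il}$ be the essential minimum of $Z_i$ on $B_{il}$. The list $(a_{il})_l$ has deficit at most $1$ for $Z_i$.

The matrix $(N\Pr(E_r\cap B_{il}))_{r,l}$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutations $\pi$, with positive coefficients $\theta_{i\pi}$. By (2),
$$\sum_{i\text{ light}}\sum_\pi\theta_{i\pi}a_{i\pi(r)}\le\sum_{i\text{ light}}\mathbb E[Z_i\mid E_r]\le\frac{N}{N+1}s_r.\tag{4}$$
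Every permutation used also satisfies $a_{i\pi(r)}\le s_r/(N(N+1))$, because $E_r\cap B_{i\pi(r)}$ has positive probability.

Keeping the same permutations, move $(\theta_{i\pi})$ to a vertex of the polytope of nonnegative coefficients that preserve each $\sum_\pi\theta_{i\pi}=1$ and the $N$ left sides of (4). At this vertex at most $N$ battlefields use more than one permutation. Choose one permutation for each of them. Row $r$ then has sum at most
$$\frac N{N+1}s_r+N\cdot\frac{s_r}{N(N+1)}=s_r.$$

By (3) and Lemma 2, these rows fit into the budgets $b_r$ after at most $56\Lambda^2+1$ of them are set to zero. We now have $N$ feasible allocations. Column $i$ has deficit at most $56\Lambda^2+5\le60\Lambda^2$ for $X_i$.

*Step 4: the other side.* In column $i$, replace the $r$-th largest entry by its minimum with $t_{ir}$. The number of entries above $t$ becomes the smaller of its old value and $\#\{r:t_{ir}>t\}$. The theorem follows from (1). ∎

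**Corollary 1.** *In every GCBG and for $0<\varepsilon\le1/2$, each player has an $\varepsilon$-optimal uniform lottery over a list of at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$ allocations.*

*Proof.* If two distribution functions differ by at most $\varepsilon$, so do the corresponding expectations of any monotone function with values in $[0,1]$. Apply Theorem 1 to an optimal strategy and sum over the battlefields. ∎

Only monotonicity was used. Hence the same number of allocations preserves, up to $\varepsilon$, the guarantee of any strategy in the CBG.

## IV. Number of Allocations in the GCBG

From now on resources are measured in units of $1/k$. The steepness becomes $1$ and the budgets become $A^j=kR^j$. We write $A=A^a$.

### A. Upper Bound

We use Richter's form of Carathéodory's theorem [17]: the expectations of $d$ integrable functions under a probability measure are matched by a probability measure on at most $d+1$ points of the same space.

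**Proposition 2.** *In every GCBG, with $m=\lfloor A\rfloor+1$ and $0<\varepsilon\le1$,*
$$N^j(k,\varepsilon)\le Cnm\log\Big(1+\frac1{m\varepsilon}\Big).$$

*Proof.* Let $X$ be optimal. If $m\varepsilon\ge1$, round $X$ as in Step 1 of Theorem 1, using $\lceil1/\varepsilon\rceil$ quantiles. Matching the resulting marginals takes at most $n\lceil1/\varepsilon\rceil+1$ allocations, which is within the bound.

If $m\varepsilon<1$, put $p_{il}=\Pr(l\le X_i<l+1)$ for $0\le l<m$, and $d_{il}=\lceil\log_2(2+10p_{il}/\varepsilon)\rceil$. Match the moments of $X_i$ of orders $0,\dots,d_{il}$ on each cell $[l,l+1)$. By concavity of the logarithm, there are at most $nm(2+\log_2(2+10/(m\varepsilon)))$ conditions.

For $h\ge2$ we have $|F^{(h)}(t)|/h!\le1/(1+t^2)$. Thus the Taylor polynomial of $F(x-y)$ of degree $d_{il}$ about $x=l+\frac12$ has error at most $2^{-d_{il}}/(1+(l+\frac12-y)^2)$ on the cell. So $\mathbb EF(X_i-y)$ changes by at most
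$$\sum_l\frac{2p_{il}2^{-d_{il}}}{1+(l+\frac12-y)^2}\le\frac\varepsilon5(1+\pi)<\varepsilon$$
for every $y$. ∎

### B. Two Estimates on a Single Battlefield

A *gap function* of a finite positive measure $\mu$ is a function
$$G(x)=x+\kappa-(F*\mu)(x),\qquad\kappa\in\mathbb R.$$
It measures the loss from bidding $x$ against $\mu$ when resources have unit price. First, we show that a small gap requires many atoms.

**Lemma 3.** *For each $D\ge1$ there is $c_D>0$ with the following property. Let $\mu$ be supported on $N$ points and have mass at most $D\ell$. Suppose a gap function of $\mu$ is nonnegative, with mean at most $\Delta$, on an interval $I$ of length $\ell$. If $\Delta>0$ and $1+\Delta\le c_D\ell$, then*
$$N\ge c_D\,\ell\log(1+1/\Delta).$$

*Proof.* Put $s=32D+16\Delta$. We may assume $\ell\ge4s$. Call a point *far* if its distance from the support is at least $16D$. The integral of $P*\mu$ over the far points is at most $\ell/16$.

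Take at least $3\ell/(4s)$ consecutive half-open subintervals of $I$ of length $s$. If $N\le\ell/(8s)$, at least $\ell/(2s)$ of them consist of far points. On at least $\ell/(4s)$ of those, $P*\mu$ has integral at most $s/4$.

On such a subinterval, with left end $x_0$, we have $G(x_0+t)\ge\max\{0,t-s/4\}$, so $G$ has integral at least $9s^2/32$. The total exceeds $\ell\Delta$, a contradiction. Hence $N>\ell/(8s)$. This proves the lemma when $\Delta$ is bounded below in terms of $D$.

Now let $\Delta\le1$. The derivative $G'=1-P*\mu$ is a ratio of monic polynomials of degree $2N$, and the roots of the denominator have imaginary parts $\pm1$. For complex $\zeta$, as $T\to\infty$,
$$\int_{-T}^T\log|x-\zeta|\,dx=2T\log T-2T+\pi|\operatorname{Im}\zeta|+o(1).$$
Therefore $\int_{\mathbb R}\log|G'|\ge-2\pi N$.

On the left half $I'$ of $I$, with $t=\sqrt\Delta$,
$$|G'(x)|\le\frac{G(x)+G(x+t)}t+\int_0^t|G''(x+u)|\,du.$$
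Since $\|G''\|_1\le D\ell$, the mean of $|G'|$ on $I'$ is at most $6D\sqrt\Delta$. Use Jensen's inequality on $I'$, and $\log|G'|\le P*\mu$ elsewhere. This gives
$$-2\pi N\le\frac\ell2\log(6D\sqrt\Delta)+D\ell,$$
which proves the lemma when $\Delta$ is small in terms of $D$. ∎

The next lemma is the central estimate. If both players lose little at the bids they actually use, then their gaps are small on average over a whole interval. An exponentially weighted commutator estimate serves a similar purpose for the Gaussian channel in [12]. There the estimate is quadratic. Here it must be linear in the gaps, and the cancellation occurs between the two players.

**Lemma 4.** *There are absolute constants $C_1\ge1$ and $c_1>0$ such that the following holds for every $D\ge1$ and all $\ell\ge\ell_0(D)$. Let $I$ be an interval with $\ell\le|I|\le D\ell$, and let $I^+$ be its $3\ell$-neighborhood. Let $\mu_a,\mu_b$ have mass at most $D\ell$. Let $G_a$ be a gap function of $\mu_b$, and $G_b$ a gap function of $\mu_a$. If $0\le G_a,G_b\le M$ on $I^+$, where $1\le M\le\ell^{2/3}$, then*
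$$\int_I(G_a+G_b)\,dx\le C_1\Big(\int_{I^+}G_a\,d\mu_a+\int_{I^+}G_b\,d\mu_b\Big)+e^{-c_1\ell/M}.$$

*Proof.* Put $\theta=\theta_0/M$, where the absolute constant $\theta_0\le1/2$ is chosen at the end. Define
$$\varphi(z)=e^{-z^2},\qquad\omega(z)=\int_I\frac{\theta\,dt}{\cosh(\theta(z-t))},\qquad\chi(z)=\int_{\mathbb R}\omega(s)\varphi(z-s)^2\,ds.$$
For $|\operatorname{Im}z|\le1/2$ we have $|\omega'(z)|\le C\theta\,\omega(\operatorname{Re}z)$. On the real line, $|\omega'|\le\theta\omega$, $|\chi'|\le\theta\chi$ and $c\omega\le\chi\le C\omega$. Moreover $\chi(x)\le Ce^{-\theta\operatorname{dist}(x,I)}$, and $\chi\ge c$ on $I$ for large $\ell$. The entire function $\chi$ decays exponentially in every horizontal strip.

Put $H=|G_a|+|G_b|$ and $\mathcal E=\int\chi H$. We have $H(x)\le C(D\ell+\operatorname{dist}(x,I))$ and $P*\mu_j\le D\ell$ everywhere. Call a term *negligible* if its size is at most $C(D)\ell^Ce^{-\theta\ell}$. In the weighted integrals below, points at distance more than $\ell$ from $I$ contribute negligible terms.

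*Step 1: an identity.* The gap functions are analytic for $|\operatorname{Im}z|<1$. Let $P_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel. Partial fractions give, for $0<\tau<1$,
$$P_{1-\tau}*\mu_b=2-P_{1+\tau}*\mu_b-2\operatorname{Re}G_a'(\cdot+\mathrm i\tau).$$
Multiply by $\chi G_b$ and integrate. In the last term, move the contour down by $\mathrm i/2$. Then let $\tau\to1$ and use $1-P_2*\mu_b=P*G_a'=P'*G_a$. With $u(x)=G_a(x+\mathrm i/2)$ and $w(x)=G_b(x+\mathrm i/2)$, we obtain
$$\int\chi G_b\,d\mu_b=\int\chi G_b+\int\chi G_b\,(P'*G_a)-2\operatorname{Re}\int\chi(x-\mathrm i/2)\,\bar wu'\,dx.$$
Add the same identity with the players exchanged. Since $P'$ is odd,
$$\int\chi(G_a+G_b)=\int\chi G_a\,d\mu_a+\int\chi G_b\,d\mu_b-T_1+T_2,\tag{5}$$
where
$$T_1=\iint(\chi(x)-\chi(y))P'(x-y)G_b(x)G_a(y)\,dx\,dy,$$
$$T_2=2\operatorname{Re}\int\chi(x-\mathrm i/2)(\bar wu'+\bar uw')\,dx.$$

*Step 2: the term $T_1$.* We have $|\chi(x)-\chi(y)|\le\min\{1,\theta|x-y|\}(\chi(x)+\chi(y))$. Hence
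$$|T_1|\le2\int\chi(x)H(x)\int\min\{1,\theta|t|\}\,|P'(t)|\,H(x-t)\,dt\,dx.$$
For $\operatorname{dist}(x,I)\le\ell$, split the inner integral at $|t|=\ell$ and use $|P'(t)|\le C(1+|t|)^{-3}$. This gives
$$|T_1|\le C(\theta M+D/\ell)\,\mathcal E+\text{negligible}.\tag{6}$$

*Step 3: a local Sobolev bound.* For real $s$ put
$$E(s)=\int e^{-|x-s|}H(x)\,dx,\qquad m(s)=1+H(s)+(P*(\mu_a+\mu_b))(s).$$
Let $f(z)=\psi(z-s)G(z)$, where $\psi\in\{\varphi,\varphi'\}$ and $G\in\{G_a,G_b\}$. Write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$ and $\Omega(\xi)=(1+|\xi|)e^{|\xi|}$. We claim that
$$|\hat f(\xi)|\le C\min\{E(s),\ m(s)/\Omega(\xi)\}.\tag{7}$$
The first bound is immediate. For the second, let $\mu$ be the measure defining $G$ and write
$$G(z)=G(s)+(z-s)-\int\big[F(z-y)-F(s-y)\big]\,d\mu(y).$$
The first two terms contribute transforms with Gaussian decay, bounded by $Cm(s)/\Omega(\xi)$.

For the bracket, fix $y$ and take $\xi\le0$; the other sign follows by conjugation. Move the contour up to $\operatorname{Im}z=2$. The function $F(z-y)$ has a logarithmic singularity at $y+\mathrm i$ and a jump of size $1$ across the segment $[y+\mathrm i,y+2\mathrm i]$. The segment contributes at most
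$$\int_1^2|\psi(y-s+\mathrm it)|e^{-|\xi|t}\,dt\le CP(s-y)/\Omega(\xi).$$
On the line $z=x+2\mathrm i$ the bracket is bounded. When $|x-s|\le|s-y|/2$ it is also at most $C(1+|x-s|)/(s-y)^2$, because $|P(z)|\le(\operatorname{Re}z)^{-2}$. The line therefore contributes at most $Ce^{-2|\xi|}P(s-y)\le CP(s-y)/\Omega(\xi)$. Integrating over $\mu$ proves (7).

Let $\|g\|_{1/2}^2=\int(1+|\xi|)|\hat g|^2d\xi$. The transform of $f(\cdot+\mathrm i/2)$ is $e^{-\xi/2}\hat f$. Since $\Omega'\ge\Omega$ on $(0,\infty)$, (7) yields
$$\|f(\cdot+\mathrm i/2)\|_{1/2}^2\le\int\Omega|\hat f|^2d\xi\le C\int_0^\infty\min\Big\{E(s)^2,\frac{m(s)^2}{t^2}\Big\}dt\le Cm(s)E(s).\tag{8}$$

*Step 4: the term $T_2$.* Put $p_s(x)=\varphi(x+\mathrm i/2-s)$, so that $|p_s(x)|^2=e^{1/2}\varphi(x-s)^2$. Define
$$Q(s)=\int|p_s|^2(\bar wu'+\bar uw')\,dx,\qquad Y(s)=\int|p_s|^2\operatorname{Re}(\bar uw)\,dx.$$
Integration by parts gives $\operatorname{Re}Q=Y'$. Write $p_su'=(p_su)'-p_s'u$, and likewise for $w$. By (8) and the inequality $|\int\bar gh'|\le\|g\|_{1/2}\|h\|_{1/2}$, we get $|Q|+|Y|\le CmE$.

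A contour shift gives $\chi(x-\mathrm i/2)=\int\omega(s-\mathrm i/2)\varphi(x-s)^2ds$. Therefore
$$\frac{e^{1/2}}2T_2=-\int\omega'Y\,ds+\operatorname{Re}\int\big(\omega(s-\mathrm i/2)-\omega(s)\big)Q(s)\,ds,$$
and $|T_2|\le C\theta\int\omega mE$.

If $\operatorname{dist}(s,I)\le\ell$, then $\int_s^{s+1}P*\mu_b=1+G_a(s)-G_a(s+1)\le1+M$, and similarly for $\mu_a$. Since $|P'|\le P$, this gives $m(s)\le CM$. Also $\int\omega E\le C\mathcal E$, because $\theta\le1/2$. Hence
$$|T_2|\le C\theta M\,\mathcal E+\text{negligible}.\tag{9}$$

Finally, choose $\theta_0$ small and $\ell_0(D)$ large, so that (6) and (9) total at most $\mathcal E/2$ plus a negligible term. The left side of (5) differs from $\mathcal E$ by a negligible term. Since $c\le\chi$ on $I$ and $\chi\le C$ everywhere, the stated inequality holds with a negligible remainder. As $\theta\ell\ge\theta_0\ell^{1/3}$, that remainder is at most $e^{-\theta\ell/2}$ for large $\ell$. ∎

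### C. Prices for the Hard Budget

Let $\alpha^a,\alpha^b$ be $\varepsilon$-optimal strategies, with marginals $\alpha_i^j$. We may assume that they always spend the whole budget. Indeed, adding any remainder to the first battlefield neither lowers a guarantee nor enlarges a support.

Put $g_i^j=v_iF*\alpha_i^{-j}$. Then
$$\sum_ig_i^j(x_i)\le V^j+\varepsilon\quad\text{for every allocation }x\text{ of player }j.\tag{10}$$
As in the General Lotto game [3], we attach a price to the budget:
$$W^j=\min_{\lambda>0}\Big\{\lambda A^j+\sum_i\max_{x\ge0}\big(g_i^j(x)-\lambda x\big)\Big\}.$$
The expression is convex in $\lambda$ and tends to infinity with $\lambda$. It decreases near $0$, because the maximizing bids tend to infinity as $\lambda\to0$. So it has a minimizer $\lambda_j>0$. Define
$$\Gamma_i^j(x)=\lambda_jx-g_i^j(x)+\max_{y\ge0}\big(g_i^j(y)-\lambda_jy\big),$$
which is nonnegative for $x\ge0$. For every $x\in[0,\infty)^n$,
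$$\sum_ig_i^j(x_i)=W^j-\lambda_j\Big(A^j-\sum_ix_i\Big)-\sum_i\Gamma_i^j(x_i).\tag{11}$$
Integrating against $\alpha^j$ and adding over the players gives
$$\gamma:=W^a+W^b-1=\sum_{i,j}\int\Gamma_i^j\,d\alpha_i^j.\tag{12}$$

We also put $L_i=2v_iA$ and $\eta=n\log(1+2A)/(2A)$.

**Lemma 5.** *Suppose $\varepsilon,\bar v,\eta\le q/48$. Then $q/8\le\lambda_jA^j\le2$, and*
$$\sum_{i,j}\frac1{L_i}\int_0^{L_i}\Gamma_i^j\,dx\le\frac{\gamma+2\eta}q.\tag{13}$$
*Moreover, for each $j$ there are zeros $z_i$ of $\Gamma_i^j$ such that every $z_i$, and also $A^j-\sum_iz_i$, lies in $[0,8\bar vA^j/q]$.*

*Proof.* Let $\mathcal Z_i$ be the set of nonnegative zeros of $\Gamma_i^j$. It is a nonempty compact subset of $[0,v_i/\lambda_j]$. The one-sided optimality conditions for $\lambda_j$ read
$$\sum_i\min\mathcal Z_i\le A^j\le\sum_i\max\mathcal Z_i.$$
Passing from minima to maxima one coordinate at a time, we find zeros with $0\le A^j-\sum_iz_i\le\bar v/\lambda_j$. By (10) and (11), $W^j\le V^j+\varepsilon+\bar v$. Hence $\lambda_jA^j\le W^j\le2$ and $\gamma\le2\varepsilon+2\bar v$.

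Put $q_j=A^j/A$, so that $q_aq_b=q$. For $t\in\{1,2\}$, let $x_i$ be uniform on $[0,tL_i]$ with probability $q_j$, and zero otherwise. The expected total is $tA^j$. Since $1-F(u)\le1/(1+u)$ for $u\ge0$,
$$\frac1L\int_0^LF(x-y)\,dx\ge1-\frac yL-\frac{\log(1+L)}L\qquad(y\ge0).$$
Thus $\mathbb E\sum_ig_i^j(x_i)\ge q_j-q/(2t)-\eta$, and (11) gives
$$0\le\mathbb E\sum_i\Gamma_i^j(x_i)\le W^j+(t-1)\lambda_jA^j-q_j+\frac q{2t}+\eta.$$
For $t=1$ the right sides for the two players are nonnegative and sum to $\gamma+2\eta$. This proves (13). For $t=2$ we then get $\lambda_jA^j\ge q/4-\gamma-2\eta\ge q/8$. The bounds on the zeros follow. ∎

The bound $\gamma\le2\varepsilon+2\bar v$ is too weak for our purpose. We improve it by placing most battlefields at zeros of their gaps and letting a small fraction absorb the budget mismatch. Put
$$I_i=\Big[\frac q8L_i,\Big(1-\frac q8\Big)L_i\Big],\qquad S_i^j=\frac1{L_i}\int_{I_i}\Gamma_i^j\,dx,\qquad S=\sum_{i,j}S_i^j.$$

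**Lemma 6.** *Under the assumptions of Lemma 5, if $0<p\le1/2$ and $\bar v\le pq/4000$, then $\gamma\le2\varepsilon+12pS/q$.*

*Proof.* Fix $j$ and take the zeros from Lemma 5. Independently put each battlefield into $J_+$ with probability $p$, into $J_-$ with probability $p$, and otherwise into neither. Let $J=J_+\cup J_-$ and $v_\pm=\sum_{i\in J_\pm}v_i$.

The variances of $v_+$, $v_-$ and $\sum_{i\in J}z_i/A^j$ sum to at most $18p\bar v/q$. By Chebyshev's inequality, all three are within $p/10$ of their means with probability greater than $1/2$. By Markov's inequality, we can fix such an outcome in which also
$$\sum_{i\in J}S_i^j\le4p\sum_iS_i^j.$$

Play $x_i=z_i$ outside $J$. The remaining budget lies in $[1.8pA^j,2.2pA^j]$, while $\sum_{i\in J}L_i\in[3.6pA,4.4pA]$. Their ratio $t$ lies in $[0.4q,0.62]$. With $u$ uniform on $[-q/5,q/5]$, play
$$x_i=L_i(t\pm up/v_\pm)\qquad(i\in J_\pm).$$
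This spends exactly $A^j$ for every $u$. For $i\in J$, the bid $x_i$ is uniform on a subinterval of $I_i$ of length at least $qL_i/3$.

Therefore $\mathbb E\sum_i\Gamma_i^j(x_i)\le(12p/q)\sum_iS_i^j$. By (10) and (11), this bounds $W^j-V^j-\varepsilon$. Add the bounds for the two players. ∎

### D. Lower Bound

Fix the absolute constant $c_0=1/(384000\,C_1)$. From here on $C$, $c$ and $k_0$ may depend on the valuations and on $R^a,R^b$, but not on $k$, $\varepsilon$ or the strategies.

**Proposition 3.** *If $\bar v\le c_0q^3$, $k\ge k_0$ and $0\le\varepsilon\le q/48$, then $S\le C(\varepsilon+e^{-ck})$.*

*Proof.* Lemma 6 applies with $p=q^2/(96C_1)$ and gives
$$\gamma\le2\varepsilon+\frac q{8C_1}S.\tag{14}$$
Together with (13), this yields $\gamma\le3\varepsilon+\eta$. So the left side of (13) is at most $C(\varepsilon+\eta)$. This proves the proposition when $\varepsilon\ge\eta$. Assume now that $\varepsilon<\eta$, and note that $\eta\le Ck^{-1}\log k$.

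On battlefield $i$ put
$$G_j=\Gamma_i^j/\lambda_j,\qquad\mu_j=(v_i/\lambda_{-j})\,\alpha_i^j,\qquad\ell=qL_i/96.\tag{15}$$
Then $G_j$ is a gap function of $\mu_{-j}$. By Lemma 5 the masses are at most $D\ell$, with $D=384/q^2$.

Consider two choices of intervals: either $\tilde I_i=I_i$ for all $i$, or $\tilde I_i=I_i':=[qL_i/16,(1-q/16)L_i]$ for all $i$. Let $\tilde S\ge S$ be defined like $S$, with $\tilde I_i$ in place of $I_i$. Suppose that $G_a,G_b\le M$ on the $3\ell$-neighborhood of each $\tilde I_i$, where $1\le M\le k^{3/5}$.

Multiply the conclusion of Lemma 4 by $\max_j\lambda_j/L_i$ and sum over $i$. Using (12) and $\min_j\lambda_j\ge q/(8A)$, we obtain
$$\tilde S\le\frac{4C_1}q\gamma+Ce^{-ck/M}.$$
By (14), the first term is at most $C\varepsilon+\tilde S/2$. Hence
$$\tilde S\le C(\varepsilon+e^{-ck/M}).\tag{16}$$

We apply (16) twice. Since $G_j'\le1$, we have $G_j(x-t)\ge G_j(x)-t$ for $t\ge0$. Also $G_j\ge0$ on $[0,L_i]$, and $\int_0^{L_i}G_j\le Ck\log k$ by (13). It follows that $G_j\le C\sqrt{k\log k}\le k^{3/5}$ on $[qL_i/32,L_i]$. So (16) holds for the intervals $I_i'$ with $M=k^{3/5}$. This proves the proposition when $\varepsilon\ge k^{-3}$.

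If $\varepsilon<k^{-3}$, the same application gives $\int_{I_i'}G_j\le C/k$. The slope bound then forces $G_j\le1$ on $I_i'$, except possibly within distance $1$ of its left end. So (16) holds for the intervals $I_i$ with $M=1$. ∎

We can now determine the number of allocations.

**Theorem 2.** *Fix budgets and valuations with $\bar v\le c_0q^3$. There are $c,C,k_0>0$, depending on these data, such that for both players, all $k\ge k_0$ and all $e^{-ck}\le\varepsilon\le c$,*
$$c\,k\log\Big(1+\frac1{k\varepsilon}\Big)\le N^j(k,\varepsilon)\le C\,k\log\Big(1+\frac1{k\varepsilon}\Big).$$
*Moreover, $N^j(k,0)\ge ck^2$ for all $k\ge k_0$.*

*Proof.* The upper bound follows from Proposition 2.

For the lower bounds, let $\alpha^j$ be $\varepsilon$-optimal with $N$ allocations, where $0\le\varepsilon\le c$, and let $\alpha^{-j}$ be optimal. Fix any battlefield and use (15). The measure $\mu_j$ is supported on at most $N$ points and has mass at most $Ck$.

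Its gap function $G_{-j}$ is nonnegative on $I_i$, an interval of length proportional to $k$. By Proposition 3 and Lemma 5, its mean there is at most $\Delta=Ck(\varepsilon+e^{-ck})$. For small $\varepsilon$ and large $k$, Lemma 3 gives
$$N\ge ck\log\Big(1+\frac1{Ck(\varepsilon+e^{-ck})}\Big).$$
Both claims follow after decreasing $c$, since $\log(1+x/C)\ge C^{-1}\log(1+x)$ for $C\ge1$. ∎

Within the range of Theorem 2, the number of allocations is of order $1/\varepsilon$ for $\varepsilon\ge1/k$, and of order $k\log(2/(k\varepsilon))$ for $\varepsilon\le1/k$. Taking $k=1/\varepsilon$ shows that Corollary 1 is optimal up to its logarithmic factor.

## V. An Illustrative Example

Both regimes can be seen on an idealized battlefield without endpoints. Let $\mu$ put mass $1/\rho$ at each point of the lattice $\rho^{-1}\mathbb Z$. Poisson summation gives
$$1-P*\mu=-2\sum_{m\ge1}e^{-2\pi\rho m}\cos(2\pi\rho mx).$$
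The antiderivative with minimum zero is $G=\Delta+h$, where
$$h(x)=-\frac1{\pi\rho}\sum_{m\ge1}\frac{e^{-2\pi\rho m}}m\sin(2\pi\rho mx),\qquad\Delta=\frac{\arcsin e^{-2\pi\rho}}{\pi\rho}.$$
The mean gap $\Delta$ behaves like $1/(2\rho)$ for small $\rho$ and like $e^{-2\pi\rho}/(\pi\rho)$ for large $\rho$. With $\rho$ of order $N/k$ and $\Delta$ of order $k\varepsilon$, this is the trade-off in Theorem 2.

Now let the two players use such lattices with a relative offset $s$. Since $h$ is odd, their gaps at their own bids are $\Delta+h(s)$ and $\Delta-h(s)$. The sum is $2\Delta$ for every offset, so one player can sit at best responses only at the other's expense. Lemma 4 extends this cancellation, as an inequality, to arbitrary measures on a finite interval.

## VI. Conclusion

In this paper, we have bounded the randomization needed in the generalized Colonel Blotto game. A uniform lottery over $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ allocations is always enough, for any number of heterogeneous battlefields. For fixed games with $\bar v\le c_0q^3$ and large $k$, we have found the exact order $k\log(1+1/(k\varepsilon))$, from small constant errors down to exponentially small ones. We have also shown that exact equilibria of these games need $\Omega(k^2)$ allocations.

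Three questions remain open. We do not know whether the logarithms in Corollary 1 can be removed. The constant $c_0$ is small, and the natural range for Theorem 2 would be $\bar v<q/2$, in view of the coupling threshold in [4]. Finally, we prove no upper bound, or even finiteness, for the support of exact equilibria.

## References

[1] A. Ferdowsi, A. Sanjab, W. Saad, and T. Başar, "Generalized Colonel Blotto game," arXiv:1710.01381, 2017.

[2] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, 2006.

[3] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, 2021.

[4] V. Perchet, P. Rigollet, and T. Le Gouic, "An algorithmic solution to the Blotto game using multi-marginal couplings," arXiv:2202.07318, 2022.

[5] M. Bichler and A. Ghosh, "Efficient equilibrium computation in Colonel Blotto games," arXiv:2611.05221, 2026.

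[6] S. Behnezhad, A. Blum, M. Derakhshan, M. Hajiaghayi, C. H. Papadimitriou, and S. Seddighin, "Optimal strategies of Blotto games: Beyond convexity," arXiv:1901.04153, 2019.

[7] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra and its Applications*, vol. 199, 1994.

[8] M. Bichler and A. Ghosh, "The complexity of discrete Colonel Blotto games," arXiv:2612.00487, 2026.

[9] K. Mazur, "A partial solution to continuous Blotto," arXiv:1706.08479, 2017.

[10] C. Ewerhart and G.-Z. Sun, "Equilibrium in the symmetric two-player Hirshleifer contest: Uniqueness and characterization," *Economics Letters*, vol. 169, 2018.

[11] L. Barletta and A. Dytso, "Support size of ε-capacity-achieving inputs for the amplitude-constrained AWGN channel," arXiv:2604.14915, 2026.

[12] I M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

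[13] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," in *Proc. IEEE FOCS*, 1982.

[14] G. Bohus, "On the discrepancy of 3 permutations," *Random Structures & Algorithms*, vol. 1, 1990.

[15] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß, "Bin packing via discrepancy of permutations," *ACM Transactions on Algorithms*, vol. 9, 2013.

[16] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[17] H. Richter, "Parameterfreie Abschätzung und Realisierung von Erwartungswerten," *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, vol. 3, 1957.
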